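# The Second Logarithm Is Insurance: Iterated-logarithm Regret for Degenerate Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Network Revenue Management with $T$ IID queries, finitely many consumption vectors, and reward densities bounded away from zero. Without non-degeneracy, the optimal expected regret is known to be $\Theta(\log^2T)$ in the worst case. We determine the optimal *quantiles* of regret. On every network and for all capacities, regret $O(\log T\cdot\log(\log T/\delta))$ is attainable with probability $1-\delta$. On a single-resource instance, the optimum is exactly $(\frac18+o(1))\log T\cdot\log(\log T/\delta)$, uniformly for $1/T\le\delta\le1/2$. The optimal median regret is therefore of order $\log T\log\log T$. Yet on that instance, every policy with median regret $o(\log^2T)$ has expected regret at least $T^{1/2-o(1)}$. A single bit of advice about future arrivals removes this conflict and lowers the *expected* regret to $O(\log T\log\log T)$ on every network. We also find the optimal rate for $K$ bits.

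## 1. Introduction

In Network Revenue Management (NRM), a seller holds fixed stocks of several resources and faces $T$ queries in sequence. Each query offers a reward for a bundle of resources and must be accepted or rejected on arrival. The seller's *regret* is the amount by which the collected reward falls short of the best allocation in hindsight.

Jiang, Ma and Zhang (2025) study a model with finitely many bundles and continuous rewards. They achieve $O(\log^2T)$ expected regret even when the fluid relaxation is degenerate. Their policy re-solves that relaxation and, with $s$ periods left, rounds any acceptance probability within order $\sqrt{\log s/s}$ of 0 or 1. The width of this rounding zone produces the second logarithm. Zhang (2026) proves that no policy avoids it in expectation.

The rounding zone is wide enough to absorb demand fluctuations that almost never occur. This suggests a question that expected regret cannot answer. *Must the second logarithm be paid on a typical sample path, and how much would the seller need to know about the future to avoid it?*

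> **Our contribution.** Outside an event of any fixed probability, the second logarithm can be replaced by $\log\log T$, and by nothing smaller. One bit of advice achieves the same improvement in expectation.

We first review the known rates.

**Finitely many rewards.** Expected regret can be bounded independently of $T$, with or without degeneracy (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Every fixed quantile is then bounded too.

**Continuous rewards under regularity conditions.** The optimal expected regret is $\Theta(\log T)$ (Lueker 1998, Bray 2025). An earlier bound of Li and Ye (2022) has an extra factor $\log\log T$, which Bray removes and which is unrelated to ours. Chen and Wang (2025) obtain $O(\log^2T)$ for general consumption vectors and gap-free rewards.

**Continuous rewards with degeneracy.** Besbes, Kanoria and Kumar (2025) prove an $O(\log^2T)$ bound for the multi-secretary problem with gaps in the support. Jiang et al. (2025) extend it to networks, and Zhang (2026) matches it for a mixture of two separated uniform distributions. These results concern the mean. To our knowledge, no $o(\log^2T)$ bound on any fixed quantile was known in this model.

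### 1.1. The Distribution of Regret under Degeneracy

Our first result (**Theorem 1**) uses only the assumptions behind the $O(\log^2T)$ bound. For each $\delta\le1/2$, it gives a policy whose regret is $O(\log T\cdot\log(\log T/\delta))$ with probability $1-\delta$.

Our second result (**Theorem 2**) lets the seller receive $K\ge1$ bits about the bundles that will be requested, and nothing further about the rewards. The expected regret becomes $O(\log T\cdot\log(2+\log T/K))$.

Our third result (**Theorem 3**) is an inequality between the typical regret of any policy and its probability of polynomial regret, on a two-uniform instance. It has three consequences.

- Every policy with expected regret $O(T^\gamma)$, $\gamma<1/2$, has regret $\Omega(\log^2T)$ *with probability tending to one* (Corollary 1). This includes the optimal dynamic program. It strengthens the conclusion of Zhang (2026), at a slightly larger capacity than the one used there.
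- Theorem 2 is tight up to $K$ of order $\log T$, even if the advice may depend on the rewards (Corollary 2).
- Theorem 1 is tight. Together with a tailored policy, the inequality gives the exact constant $1/8$ (**Theorem 4**).

### 1.2. Further Related Work

Conflicts between expected performance and tail risk are known for bandits (Fan and Glynn 2021, Simchi-Levi, Zheng and Zhu 2023) and ski rental (Dinitz et al. 2023). In bandits, optimizing the mean makes the tail heavy. Here the mean is what forces protection against the tail, at the expense of the median.

Measuring information in bits is standard in competitive analysis (Boyar et al. 2017). Information about the future has been studied in queues (Spencer, Sudan and Xu 2014), loss networks (Bray 2026) and pricing (Ao, Jiang and Simchi-Levi 2026). Our demand envelopes use the geometric blocking argument behind the law of the iterated logarithm and confidence sequences (Darling and Robbins 1967).

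## 2. Problem Formulation and Our Approach

We number the periods backwards, $s=T,\dots,1$. The query in period $s$ has type $j_s\in[n]$, equal to $j$ with probability $p_j\ge p_{\min}>0$. A type-$j$ query requests $\mathbf a_j\in\mathbb R^m_{\ge0}$ and offers a reward $r_s\sim F_j$. Queries are independent, and the type and reward are observed on arrival. Let $A$ be the matrix with columns $\mathbf a_j$.

An online policy knows the distributions and may randomize. It chooses $x_s\in\{0,1\}$, and capacity evolves as $\mathbf c_{s-1}=\mathbf c_s-x_s\mathbf a_{j_s}\ge0$ from an arbitrary $\mathbf c_T\ge0$. Its regret is the random variable
$$R=V^{\rm off}-\sum_s r_sx_s\ \ge 0,$$
where $V^{\rm off}$ is the largest total reward of a set of realized queries that fits in $\mathbf c_T$. The optimal regret at risk level $\delta$ is
$$Q_\delta(T)=\inf\{\rho:\ \text{some online policy has }\mathbb P(R>\rho)\le\delta\}.$$
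A *policy with $K$ bits of advice* is a family of at most $2^K$ online policies, together with a rule that selects one of them as a function of the whole sample path.

All our lower bounds use the following instance.

**Example 1.** There is one resource, and each query requests one unit. With equal probabilities a query is *high*, with reward uniform on $[2,3]$, or *low*, with reward uniform on $[0,1]$. The capacity is $c_T=\lfloor T/2+\sqrt{T\log T}\rfloor$.

### 2.1. Upper Bounds from Demand Envelopes

**Conditioning on the types.** Suppose that, for every $s$, the remaining type counts lie within $z\sqrt s$ of their means. We analyze boundary attraction on each such type sequence separately, and obtain regret $O(z^2\log T)$. The envelope fails with probability $e^{-\Theta(z^2)}$ on each of $O(\log T)$ dyadic scales. Thus $z^2$ of order $\log(\log T/\delta)$ suffices.

**Controlling the reward noise.** Summing myopic regrets leaves a martingale that a standard concentration bound controls only to order $\sqrt T$. We instead track a nonnegative Lagrangian gap whose conditional variance is bounded in terms of its own value.

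### 2.2. Lower Bounds from Buffers

In Example 1, the seller must keep capacity for future high queries. Holding a buffer $z\sqrt s$ above their expected number means releasing capacity to low queries at rate $z/(2\sqrt s)$. This costs $z^2/(4s)$ per period. A thinner buffer is overrun with probability about $e^{-2z^2}$ per scale. Setting $e^{-2z^2}\log T=\delta$ gives the constant $1/8$. Section 4 proves both estimates for arbitrary policies.

## 3. Policies with Iterated-logarithm Regret

We use the distributional assumption of Jiang et al. (2025).

**Assumption 1.** *Each $F_j$ is supported on an interval $[l_j,u_j]\subseteq[0,r_{\max}]$. It is either a point mass or has a density at least $\alpha>0$ on that interval.*

In this section $T\ge3$, and all implied constants depend only on $A$, $p_{\min}$, $\alpha$ and $r_{\max}$.

### 3.1. Semi-fluid Relaxation

The upper quantile function $g_j(q)=F_j^{-1}(1-q)$ is nonincreasing and $(1/\alpha)$-Lipschitz. We write $r_s=g_{j_s}(U_s)$ with $U_s$ uniform on $[0,1]$. For a point mass, the policy draws $U_s$ itself. Set
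$$G_j(q)=\int_0^qg_j(v)\,dv,\qquad h_j(\theta)=\mathbb E_{F_j}(r-\theta)^+=\max_{q\in[0,1]}\{G_j(q)-\theta q\}.$$
The semi-fluid relaxation of Jiang et al. and its dual are
$$V(\mathbf c,\mathbf d)=\max_{A\mathbf y\le\mathbf c,\ 0\le\mathbf y\le\mathbf d}\ \sum_jd_jG_j(y_j/d_j)=\min_{\boldsymbol\lambda\ge0}\Big\{\boldsymbol\lambda^\top\mathbf c+\sum_jd_jh_j(\boldsymbol\lambda^\top\mathbf a_j)\Big\}.\tag{1}$$
Terms with $d_j=0$ are zero. The minimum is attained because the primal objective is concave and differentiable and the constraints are linear.

Let $\mathbf d(s)$ count the types in periods $s,\dots,1$, so that $\mathbb E\,\mathbf d(s)=s\mathbf p$. The next lemma is a form of the Lipschitz property of Jiang et al. Appendix B gives a short proof.

**Lemma 1.** *There is $\kappa\ge1$, depending only on $A$, with the following property. For all $\mathbf c,\mathbf d,\mathbf d'\ge0$ and every optimal $\mathbf y$ for $V(\mathbf c,\mathbf d)$, some optimal $\mathbf y'$ for $V(\mathbf c,\mathbf d')$ satisfies $\|\mathbf y-\mathbf y'\|_\infty\le\kappa\|\mathbf d-\mathbf d'\|_\infty$.*

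### 3.2. Policy and Regret Analysis

We use the boundary-attracted policy of Jiang et al., with its widths left as parameters.

> **Algorithm 1.** Input: radii $b_s\ge\sqrt s$. Put $w_s=(\kappa+2)b_s$. In period $s$, with $j=j_s$:
> 1. If $sp_{\min}<2w_s$, reject.
> 2. Otherwise, compute an optimal $\hat{\mathbf y}$ for $V(\mathbf c_s,s\mathbf p)$.
> 3. Set $q=0$ if $\hat y_j\le w_s$. Otherwise set $q=1$ if $\hat y_j\ge sp_j-w_s$, and $q=\hat y_j/(sp_j)$ if not.
> 4. Accept if and only if $U_s<q$.

The policy is always feasible, since $q>0$ implies $\hat y_j\ge1$ and hence $\mathbf a_j\le\mathbf c_s$.

**Proposition 1.** *There is a constant $\kappa_1$ with the following property. Condition on any type sequence with $\|\mathbf d(s)-s\mathbf p\|_\infty\le b_s$ for all $s$. For every $x\ge0$, with conditional probability at least $1-e^{-x}$, Algorithm 1 satisfies*
$$R\le\kappa_1\Big(\sum_{s=1}^T\frac{b_s^2}{s^2}+x\log T\Big).$$

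*Proof.* Let $\boldsymbol\lambda$ attain the minimum in (1) for $(\mathbf c_T,\mathbf d(T))$, and put $\theta_j=\boldsymbol\lambda^\top\mathbf a_j$. Given the types, these are deterministic. Define
$$W_s=\sum_{t>s}\big[(r_t-\theta_{j_t})^+-(r_t-\theta_{j_t})x_t\big]+\Big[\boldsymbol\lambda^\top\mathbf c_s+\sum_jd_j(s)h_j(\theta_j)-V(\mathbf c_s,\mathbf d(s))\Big].$$
Every bracket is nonnegative, and $W_T=0$. Weak duality gives $V^{\rm off}\le\boldsymbol\lambda^\top\mathbf c_T+\sum_t(r_t-\theta_{j_t})^+$, so $R\le W_0$.

Fix a period $s$, and abbreviate $j=j_s$, $\theta=\theta_j$ and $r=r_s$. Then
$$W_{s-1}-W_s=(r-\theta)^+-h_j(\theta)-rx_s+V(\mathbf c_s,\mathbf d(s))-V(\mathbf c_{s-1},\mathbf d(s-1)).\tag{2}$$
Let $\mathbb E_s$ condition on the types and on the history before period $s$. Put $B=1/(\alpha p_{\min})$. We claim that there are deterministic $\epsilon_s=O(b_s^2/s^2)$ such that
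$$\mathbb E_s\,e^{\gamma(W_{s-1}-W_s)}\le\exp\big(\gamma\epsilon_s+\gamma^2BW_s/s\big)\qquad\text{for }0<\gamma\le\frac1{2r_{\max}}.\tag{3}$$

**Case (i): $sp_{\min}<2w_s$.** The query is rejected. Keeping the ratios $y_j/d_j$ fixed shows that removing it lowers $V$ by at most $r_{\max}$. Hence (2) is at most $2r_{\max}$. In this case $b_s/s$ is bounded below, so (3) holds.

**Case (ii): $sp_{\min}\ge2w_s$.** Put $D=d_j(s)$, so that $D\ge sp_j/2\ge3$. By Lemma 1, some optimal $\mathbf y$ for $V(\mathbf c_s,\mathbf d(s))$ has $|y_j-\hat y_j|\le\kappa b_s$. Put $\tilde q=y_j/D$ and $\tau=g_j(\tilde q)$. Then
$$|q-\tilde q|\le\frac{w_s+\kappa b_s+b_s}{sp_j}=O(b_s/s).\tag{4}$$
If $q>0$, then $y_j\ge2b_s\ge1$. If $q<1$, then $\hat y_j\le sp_j-w_s$, so $y_j\le D-1$. Thus $\mathbf y-x_s\mathbf e_j$ is almost surely feasible for the next period's relaxation. Since $g_j$ is $(1/\alpha)$-Lipschitz, the decrease of $V$ in (2) is at most
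$$DG_j(\tilde q)-(D-1)G_j\Big(\tilde q+\frac{\tilde q-x_s}{D-1}\Big)\le h_j(\tau)+\tau x_s+\frac1{2\alpha(D-1)}.$$
It follows that $W_{s-1}-W_s\le\xi+\phi+O(1/s)$, where
$$\xi=(r-\theta)^+-(r-\tau)^+-h_j(\theta)+h_j(\tau),\qquad \phi=(r-\tau)^+-(r-\tau)x_s.$$
The term $\phi$ lies in $[0,r_{\max}]$. By (4),
$$\mathbb E_s\phi=G_j(\tilde q)+\tau(q-\tilde q)-G_j(q)\le\frac{(q-\tilde q)^2}{2\alpha}=O(b_s^2/s^2).$$

Let $\bar\theta$ be the point of $[l_j,u_j]$ nearest to $\theta$. The term $\xi$ has mean zero and takes values in an interval of length $|\bar\theta-\tau|$. To bound this length, write the last bracket of $W_s$ as $\boldsymbol\lambda^\top(\mathbf c_s-A\mathbf y)$ plus one nonnegative term per type. Keeping only type $j$ gives
$$W_s\ge D\big[h_j(\theta)-h_j(\tau)+\tilde q(\theta-\tau)\big]\ge\frac{\alpha D}2(\bar\theta-\tau)^2.$$
The second inequality uses $h_j'(\tau)=-\tilde q$ and $h_j''\ge\alpha$ on $[l_j,u_j]$. For a point mass it holds because $\bar\theta=\tau$. Therefore $(\bar\theta-\tau)^2\le4BW_s/s$.

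By Cauchy–Schwarz, Hoeffding's lemma, and the inequality $e^v\le1+2v$ on $[0,1]$,
$$\mathbb E_se^{\gamma(\xi+\phi)}\le\big(\mathbb E_se^{2\gamma\xi}\ \mathbb E_se^{2\gamma\phi}\big)^{1/2}\le\exp\big(\gamma^2(\bar\theta-\tau)^2/4+2\gamma\,\mathbb E_s\phi\big).$$
Since $1/s\le b_s^2/s^2$, this proves (3).

To iterate (3), define
$$1/\gamma_s=2r_{\max}+B(1+\log T)+B\sum_{t=s+1}^T1/t .$$
Then $\gamma_{s-1}+B\gamma_{s-1}^2/s\le\gamma_s\le2\gamma_0$. As $W_s\ge0$, we get $\mathbb E_se^{\gamma_{s-1}W_{s-1}}\le e^{\gamma_sW_s+2\gamma_0\epsilon_s}$. Hence $\mathbb Ee^{\gamma_0W_0}\le\exp(2\gamma_0\sum_s\epsilon_s)$. Markov's inequality and $1/\gamma_0=O(\log T)$ finish the proof. ∎

**Theorem 1.** *Under Assumption 1, for all capacities and all $0<\delta\le1/2$,*
$$Q_\delta(T)=O\Big(\log T\cdot\log\frac{\log T}\delta\Big).$$

*Proof.* Call $\lceil\log_2s\rceil$ the *scale* of period $s$. There are $J=1+\lceil\log_2T\rceil$ scales. Let $Z_i$ be the maximum of $\|\mathbf d(s)-s\mathbf p\|_\infty^2/s$ over periods of scale $i$. Hoeffding's maximal inequality gives
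$$\mathbb P(Z_i>x)\le2ne^{-x}.\tag{5}$$
Run Algorithm 1 with $b_s^2=s\log(4nJ/\delta)$. By (5), the hypothesis of Proposition 1 fails with probability at most $\delta/2$. Apply the proposition with $x=\log(2/\delta)$. ∎

### 3.3. Policy with Advice

**Theorem 2.** *Under Assumption 1, for all capacities and every integer $K\ge1$, some policy with $K$ bits of advice satisfies*
$$\mathbb ER=O\Big(\log T\cdot\log\Big(2+\frac{\log T}K\Big)\Big).$$
*The advice depends only on the type sequence.*

*Proof.* The advice specifies numbers $z_i\ge1$, and we run Algorithm 1 with $b_s^2=z_is$ on scale $i$. If $z_i\ge Z_i$ for all $i$, then integrating the tail bound in Proposition 1 gives
$$\mathbb E[R\mid\text{types}]=O\Big(\sum_iz_i\Big).\tag{6}$$

**Case (i): $K\le8\sqrt J$.** We use one bit, which says whether $\max_iZ_i\le\log(2nJ^2)$. If so, take $z_i=\log(2nJ^2)$ for all $i$. Otherwise take $z_i=\log(2nJT)$. By (5), the second choice is made with probability at most $1/J$, and some $Z_i$ exceeds it with probability at most $1/T$. Since $R\le r_{\max}T$,
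$$\mathbb ER\le O(J\log J)+\tfrac1J\,O(J\log T)+r_{\max}=O(J\log J).$$
This is the claimed order for these $K$.

**Case (ii): $K>8\sqrt J$.** Split the scales into $M=\min\{J,\lfloor K/8\rfloor\}$ nonempty groups of size at most $2J/M$. Let $X_g$ be the maximum of $1$ and the $Z_i$ in group $g$, and let $\bar X$ be the average of the $X_g$. By (5), $\mathbb E\bar X=O(\log(2+J/M))$.

The advice consists of the least power of two $u\ge\bar X$ and the integers $k_g=\lceil X_g/u\rceil$. Since $1\le\bar X\le T$, there are at most $J$ values of $u$. Since $\sum_gk_g\le2M$, there are at most $\binom{2M}M$ vectors $(k_g)$. The number of messages is thus at most $J4^M\le2^K$.

Take $z_i=uk_g$ on group $g$. Then $z_i\ge Z_i$ and $\sum_iz_i\le8J\bar X$, so (6) gives the result. ∎

## 4. Matching Lower Bounds and the Exact Constant

This section concerns Example 1.

### 4.1. Decomposition of the Regret

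Let $H_s$ be the number of high queries in periods $s,\dots,1$. Let $N_s$ be the number of low queries *accepted* in those periods. Define the loss
$$L=c_0+\sum_{\text{rejected high}}(r_s-1)+\sum_{\text{accepted low}}(1-r_s).\tag{7}$$
The reward collected equals $c_T+\sum_s(r_s-1)^+-L$. Hence $R=L-L^*$, where $L^*\ge0$ is the loss of the offline optimum.

Fix $\beta\in(0,1/2)$ and $\varepsilon\in(0,1)$, and let $1\le z\le\sqrt{\log T}$. Below, $T$ is large in terms of $\beta$ and $\varepsilon$ only. Put $\Delta=T^\beta$ and $\ell=\log(T/\Delta^2)=(1-2\beta)\log T$. The *buffer* at the start of period $s$ is
$$S_s=c_s-s/2+\Delta-\#\{\text{high queries rejected before period }s\}.$$
We measure the time during which the buffer is thin by
$$\Theta=\int_{\Delta^2}^T\mathbf 1\{S_{\lfloor\sigma\rfloor}\le z\sqrt\sigma\}\,\frac{d\sigma}\sigma .$$
Let $\mathcal E$ be the event that at most $\Delta$ high queries are rejected in total.

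The next two lemmas hold for every online policy, and are proved in Appendix C. The first says that a thick buffer is costly, and the second that a thin buffer is risky.

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which $R\ge L-16\log T$, and on which $L\le\Delta$ implies*
$$R\ge\frac{z^2}4(\ell-2\Theta)-20z\log T.$$

**Lemma 3.** *There is $\kappa_2>0$, depending only on $\varepsilon$, such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\big(\kappa_2e^{-(2+\varepsilon)z^2}\Theta\big)\Big]\le1.$$

### 4.2. The Trade-off between Typical and Rare Regret

**Theorem 3.** *With the parameters above, put*
$$\rho=\Big(\frac{1-2\beta-\varepsilon}4z^2-20z\Big)\log T,\qquad\Lambda=\frac{\varepsilon\kappa_2}2\,e^{-(2+\varepsilon)z^2}\log T.$$
*Every online policy for Example 1 satisfies*
$$\Big(\mathbb P(R\le\rho)-\frac1T\Big)\big(e^\Lambda-1\big)\le\mathbb P\Big(R>\frac{T^\beta}2\Big)+\frac1T.\tag{8}$$

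*Proof.* On $\mathcal G\cap\{R\le\rho\}$ we have $L\le\rho+16\log T\le\Delta$. Each rejected high query adds at least 1 to $L$, so $\mathcal E$ holds. Moreover, Lemma 2 forces $\Theta\ge\frac\varepsilon2\log T$. Lemma 3 therefore gives
$$\mathbb P(\mathcal E)+(e^\Lambda-1)\,\mathbb P(\mathcal G\cap\{R\le\rho\})\le1.$$
On $\mathcal G\setminus\mathcal E$ we have $R>\Delta-16\log T\ge\Delta/2$. Hence $1-\mathbb P(\mathcal E)$ is at most the right side of (8). ∎

**Corollary 1.** *Let $0<\gamma<1/2$ and $\eta>0$. If a sequence of policies for Example 1 has $\mathbb ER=O(T^\gamma)$, then*
$$\mathbb P\Big(R\ge\Big(\frac{(1-2\gamma)^2}{64}-\eta\Big)\log^2T\Big)\to1.$$
*In particular, median regret $o(\log^2T)$ implies $\mathbb ER\ge T^{1/2-o(1)}$.*

*Proof.* Take $\beta=(1+2\gamma)/4$ and $(2+\varepsilon)z^2=(\beta-\gamma)\log T$. By Markov's inequality, the right side of (8) is $O(T^{\gamma-\beta})$. Since $\Lambda$ is a constant times $T^{\gamma-\beta}\log T$, we get $\mathbb P(R\le\rho)\to0$. As $T\to\infty$ and then $\varepsilon\to0$, the ratio $\rho/\log^2T$ tends to $(1-2\beta)(\beta-\gamma)/8=(1-2\gamma)^2/64$. The argument applies along any subsequence, which gives the last claim. ∎

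**Corollary 2.** *There is $\kappa_3>0$ such that, for large $T$ and $1\le K\le\kappa_3\log T$, every policy for Example 1 with $K$ bits of advice has*
$$\mathbb ER\ge\kappa_3\log T\cdot\log\frac{\log T}K .$$

*Proof.* Take $\beta=1/8$ and $\varepsilon=1/4$, and choose $z$ so that $\Lambda=K+3$. For small $\kappa_3$, we have $z\ge320$, and $z^2$ is of order $\log(\log T/K)$. Thus $\rho\ge\frac1{16}z^2\log T$. Apply (8) to each of the $2^K$ policies. The probability that *any* of them has regret at most $\rho$ is at most
$$2^K\Big(\frac1T+\frac2{e^{K+3}-1}\Big)\le\frac12.$$
Hence $\mathbb ER\ge\rho/2$, however the advice is chosen. ∎

### 4.3. The Optimal Quantiles

The following policy tracks the buffer $z\sqrt s$. It may discard capacity, meaning that it resolves never to use it. In this subsection, $\tilde c_s$ denotes the remaining capacity net of discards.

> **Algorithm 2.** Input: $z\ge1$. In period $s$, put $Y_s=\tilde c_s-s/2-z\sqrt s$ and $\mu_s=z(\sqrt s-\sqrt{s-1})$.
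> 1. Accept a high query whenever $\tilde c_s\ge1$.
> 2. If $Y_s<1$, reject a low query.
> 3. If $Y_s\ge1$, put $u=\mu_s+Y_s/s$. Accept a low query if and only if $1-r_s\le2u$. Whatever the type, discard $(u-\frac12)^+$ units.

**Theorem 4.** *In Example 1, uniformly over $1/T\le\delta\le1/2$,*
$$Q_\delta(T)=\Big(\frac18+o(1)\Big)\log T\cdot\log\frac{\log T}\delta .$$

*Proof.* **Lower bound.** Take $(2+\varepsilon)z^2=(1-\varepsilon)\log(\log T/\delta)$ in Theorem 3. Then $\Lambda\ge\frac{\varepsilon\kappa_2}2\delta(\log T)^\varepsilon$. If $\mathbb P(R>\rho)\le\delta$, then (8) gives $\Lambda/4\le2\delta$, which is false for large $T$. Hence $Q_\delta(T)\ge\rho$. Since $z\to\infty$ uniformly in $\delta$, letting $\beta,\varepsilon\to0$ gives the constant $1/8$.

**Upper bound.** Run Algorithm 2 with $z^2=(\frac12+\varepsilon)\log(\log T/\delta)$. Note that $z\to\infty$ and $z^2=O(\log T)$.

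*Step 1: no high query is rejected.* Hoeffding's maximal inequality on geometric blocks of ratio $1+\varepsilon$ gives, for large $T$,
$$\mathbb P\big(H_s>s/2+z\sqrt s\text{ for some }s\le T\big)\le(1+\log_{1+\varepsilon}T)\,e^{-2z^2/(1+\varepsilon)}\le\delta/2.$$
Also $\mathbb P(H_T>c_T)\le T^{-2}$. Any period that accepts a low query or discards capacity ends with $Y_{s-1}\ge0$. Outside the two events above, induction therefore gives $\tilde c_s\ge H_s$ for all $s$.

*Step 2: the excess over the buffer is small.* Put $v_s=(Y_s/s)\mathbf 1\{Y_s\ge1\}$ and $\Psi_s=(Y_s^+)^2/(s+1)$. If $Y_s\ge1$, then $Y_{s-1}=(1-1/s)Y_s+\xi_s$, where $\xi_s$ is conditionally a centered Bernoulli variable. If $Y_s<1$, then $Y_{s-1}\le\frac32+\mu_s$, and we set $\xi_s=0$. Since $\frac1{s+1}-\frac{(s-1)^2}{s^3}\ge\frac1{2s^2}$, both cases give
$$\Psi_{s-1}-\Psi_s\le-\frac{v_s^2}2+2v_s\Big(1-\frac1s\Big)\xi_s+\frac{(3/2+\mu_s)^2}s.\tag{9}$$
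Let $\mathcal M$ be the sum of the middle terms. Hoeffding's lemma gives $\mathbb E\exp(\mathcal M/2-\sum_sv_s^2/8)\le1$. So $\mathcal M\le\frac14\sum_sv_s^2+4\log T$ with probability at least $1-T^{-2}$. Summing (9) and using $\Psi_T\le\log T$ and $\mu_s\le z/\sqrt s$, we obtain on this event
$$\Psi_0+\tfrac14\sum_sv_s^2=O(\log T).\tag{10}$$

*Step 3: the loss.* Let $L_s$ be the amount discarded in period $s$, plus $1-r_s$ if a low query is accepted. It is zero if $Y_s<1$. Otherwise its conditional mean is $u^2$ when $u\le\frac12$, and $u-\frac14\le u^2$ when $u>\frac12$. The discard is known at the start of the period, and the other part lies in $[0,1]$. Hence
$$\mathbb E\big[e^{L_s/z}\mid\text{past}\big]\le\exp\big(z^{-1}(1+z^{-1})(\mu_s+v_s)^2\big).$$
With probability at least $1-T^{-2}$, therefore,
$$\sum_sL_s\le(1+1/z)\sum_s(\mu_s+v_s)^2+2z\log T.$$
Now $\sum_s\mu_s^2\le z^2(\frac14\log T+2)$. By (10) and the triangle inequality in $\ell_2$, the right side is at most $(1+o(1))\frac{z^2}4\log T$.

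When no high query is rejected, (7) gives $R\le L=\sum_sL_s+Y_0$, and $Y_0\le1+\Psi_0=O(\log T)$. The total failure probability is at most $\delta/2+3T^{-2}\le\delta$. Letting $\varepsilon\to0$ completes the proof. ∎

**Remarks.** The upper bounds in Theorems 1 and 2 hold on every network, with constants that depend on $A$ through $\kappa$. The lower bounds show tightness in the worst case over the model, and particular instances can be easier. By Corollary 1, a seller in Example 1 who has no advice must choose between a good median and a good mean. The bit in Theorem 2 avoids this choice by identifying the few seasons in which the wide rounding zone is needed.

## References

- Ao, R., J. Jiang, D. Simchi-Levi (2026). The value of information in resource-constrained pricing. arXiv:2603.24974.
- Arlotto, A., I. Gurvich (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*.
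- Besbes, O., Y. Kanoria, A. Kumar (2025). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Operations Research*. arXiv:2205.09078.
- Boyar, J., L. Favrholdt, C. Kudahl, K. Larsen, J. Mikkelsen (2017). Online algorithms with advice: A survey. *ACM Computing Surveys*.
- Bray, R. (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.
- Bray, R. (2026). The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.
- Bumpensanti, P., H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*.
- Chen, Y., W. Wang (2025). Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.
- Cook, W., A. Gerards, A. Schrijver, É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming*.
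- Darling, D., H. Robbins (1967). Iterated logarithm inequalities. *PNAS*.
- Dinitz, M., S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii (2023). Controlling tail risk in online ski-rental. arXiv:2308.05067.
- Fan, L., P. Glynn (2021). The fragility of optimized bandit algorithms. arXiv preprint.
- Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed.
- Hochbaum, D., J. G. Shanthikumar (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Jiang, J., W. Ma, J. Zhang (2025). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*. arXiv:2210.07996.
- Li, X., Y. Ye (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research*.
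- Lueker, G. (1998). Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Rockafellar, R. T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. *Combinatorial Mathematics and Its Applications*.
- Simchi-Levi, D., Z. Zheng, F. Zhu (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Spencer, J., M. Sudan, K. Xu (2014). Queuing with future information. *Annals of Applied Probability*.
- Vera, A., S. Banerjee (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Science*.
- Zhang, J. (2026). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

## Appendix A. Useful Known Results

**Hoeffding's lemma and maximal inequality** (Hoeffding 1963). If $X$ has mean zero and lies in an interval of length $b$, then $\mathbb Ee^{\gamma X}\le e^{\gamma^2b^2/8}$. For independent such variables with $b=1$, we have $\mathbb P(\max_{k\le\nu}\sum_{i\le k}X_i\ge y)\le e^{-2y^2/\nu}$ for $y>0$.

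**Bounded differences** (McDiarmid 1989). If changing the $i$th of several independent inputs changes $f$ by at most $b_i$, then $\mathbb P(f\ge\mathbb Ef+y)\le\exp(-2y^2/\sum_ib_i^2)$ for $y>0$.

**Moderate deviations** (Feller 1968, Section VII.6). If $X\sim\mathrm{Bin}(\nu,\frac12)$, then $\mathbb P(X\ge\nu/2+x\sqrt\nu/2)/(1-\Phi(x))\to1$ as $\nu\to\infty$, uniformly for $0\le x\le\nu^{1/7}$. Here $\Phi$ is the standard normal distribution function.

**Conformal decomposition** (Rockafellar 1969). A nonzero vector of a subspace of $\mathbb R^N$ is *elementary* if its support is minimal. There are finitely many elementary vectors up to scaling. Every vector $\mathbf w$ of the subspace is a sum of at most $N$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\mathbf w$.

## Appendix B. Missing Proofs for Section 3

*Proof of Lemma 1.* We adapt the proximity arguments of Cook et al. (1986) and Hochbaum and Shanthikumar (1990). Put $\epsilon=\|\mathbf d-\mathbf d'\|_\infty$. Choose an optimal $\mathbf y'$ closest to $\mathbf y$ in $\ell_1$. Decompose $(\mathbf y'-\mathbf y,A(\mathbf y'-\mathbf y))$ conformally in the subspace $\{(\mathbf v,A\mathbf v):\mathbf v\in\mathbb R^n\}$.

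We claim that each summand $(\mathbf v,A\mathbf v)$ has an index $j$ with $0<|v_j|\le\epsilon$. Suppose not. If $v_j>0$, then $y_j'>y_j+\epsilon$. This forces $d_j,d_j'>0$ and
$$\frac{y_j'}{d_j'}>\frac{y_j+\epsilon}{d_j+\epsilon}\ge\frac{y_j}{d_j}.$$
Symmetrically, $v_j<0$ implies $y_j'/d_j'<y_j/d_j$. These strict inequalities, together with the sign condition on $A\mathbf v$, show that $\mathbf y+\eta\mathbf v$ and $\mathbf y'-\eta\mathbf v$ are feasible for their respective programs for small $\eta>0$. Monotonicity of $g_j$ and optimality of $\mathbf y$ then give
$$\sum_{j:v_j\ne0}v_j\,g_j\Big(\frac{y_j'-\eta v_j}{d_j'}\Big)\le\sum_{j:v_j\ne0}v_j\,g_j\Big(\frac{y_j}{d_j}\Big)\le0$$
for all small $\eta\ge0$. So $\mathbf y'-\eta\mathbf v$ is also optimal, and it is closer to $\mathbf y$. This contradiction proves the claim.

There are finitely many elementary vectors up to scaling. Hence each summand has $\|\mathbf v\|_\infty\le\kappa_0\epsilon$ for some $\kappa_0=\kappa_0(A)\ge1$. Take $\kappa=(n+m)\kappa_0$. ∎

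## Appendix C. Missing Proofs for Section 4

*Proof of Lemma 2.* Put $\omega_s=z/\sqrt{\max\{s,\Delta^2\}}\le1$, so that $\sum_s\omega_s^2\le z^2(\ell+2)$. Define
$$\Gamma=\sum_{\text{all low}}(\omega_s-1+r_s)^+,\qquad\Xi=\int_1^T\Big|H_{\lfloor\sigma\rfloor}-\frac{\lfloor\sigma\rfloor}2\Big|\,\sigma^{-3/2}d\sigma.$$
Let $\mathcal G$ be the event that all of the following hold.

1. $|H_T-T/2|\le\sqrt{T\log T}$.
2. At least $2\sqrt{T\log T}$ low queries have $1-r_s\le8\sqrt{\log T/T}$.
3. $\Gamma\le z^2(\ell+2)/4+z\log T$.
4. $\Xi\le3\log T$.

By bounded differences, each fails with probability at most $2T^{-2}$. In condition 2, the mean count is $4\sqrt{T\log T}$. In condition 3, period $s$ contributes a term in $[0,\omega_s]$ with mean $\omega_s^2/4$, and $\ell+2\le\log T$. In condition 4, $\mathbb E\Xi\le\frac12\log T$, and period $s$ affects $\Xi$ by at most $2/\sqrt s$. Thus $\mathbb P(\mathcal G)\ge1-1/T$.

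On $\mathcal G$, the offline allocation can accept every high query. It can fill the remaining capacity, at most $2\sqrt{T\log T}$ units, with queries from condition 2. Hence $L^*\le16\log T$.

Now suppose also that $L\le\Delta$. Then $c_0\le\Delta$, and
$$N_s\ge c_s-c_0-H_s\ge S_s-2\Delta-(H_s-s/2).$$
Use this bound where $S_{\lfloor\sigma\rfloor}>z\sqrt\sigma$, and use $N_s\ge0$ elsewhere. Since $\Delta\le\sqrt\sigma$ on the range of integration,
$$\sum_{\text{accepted low}}\omega_s\ \ge\ \frac z2\int_{\Delta^2}^TN_{\lfloor\sigma\rfloor}\,\sigma^{-3/2}d\sigma\ \ge\ \frac z2\big[(z-2)(\ell-\Theta)-\Xi\big].$$
The first inequality follows by exchanging the sum and the integral. Finally,
$$L\ge\sum_{\text{accepted low}}(1-r_s)\ge\sum_{\text{accepted low}}\omega_s-\Gamma\ge\frac{z^2}4(\ell-2\Theta)-4z\log T.$$
Subtracting $L^*\le16z\log T$ proves the lemma. ∎

*Proof of Lemma 3.* Choose an integer $k\ge4$ with $2(k+1)/(k-1)<2+\varepsilon$. Define
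$$f(\zeta)=\min\{1,e^{\zeta+k}\},\qquad\zeta_\sigma=S_{\lfloor\sigma\rfloor}/\sqrt\sigma .$$
For $k\le\sigma\le T$, put $\nu=\lfloor\sigma\rfloor-\lfloor\sigma/k\rfloor$ and
$$\xi=\big(H_{\lfloor\sigma\rfloor}-H_{\lfloor\sigma/k\rfloor}-\nu/2\big)/\sqrt\sigma.$$
A high query has the same effect on the buffer whether it is accepted or rejected. Accepting a low query only lowers the buffer. Therefore
$$\zeta_{\sigma/k}\le\sqrt k\,(\zeta_\sigma-\xi).\tag{11}$$
The variable $\xi$ is independent of the history before period $\lfloor\sigma\rfloor$, and that history determines $\zeta_\sigma$.

If $\sigma\ge\Delta^2$ and $T$ is large, then $\sigma/\nu\le(k+1)/(k-1)$. The moderate deviation estimate applies at $x=2(z+k)\sqrt{\sigma/\nu}=O(\sqrt{\log T})$. By the choice of $k$, it gives
$$\tfrac12\,\mathbb P(\xi\ge z+k)\ge\chi:=\kappa'e^{-(2+\varepsilon)z^2},$$
where $\kappa'\in(0,\frac12]$ depends only on $\varepsilon$.

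We now bound the conditional mean of $f(\zeta_{\sigma/k})$.

**Case (i): $\zeta_\sigma\le-k$.** By (11) and Hoeffding's lemma, the mean is at most
$$e^{k+\sqrt k\zeta_\sigma+k/8}\le e^{-7k/8}f(\zeta_\sigma)\le(1-\chi)f(\zeta_\sigma).$$

**Case (ii): $-k<\zeta_\sigma\le z$ and $\sigma\ge\Delta^2$.** Here $f(\zeta_\sigma)=1$. If $\xi\ge z+k$, then (11) gives $\zeta_{\sigma/k}\le-2k$, so $f(\zeta_{\sigma/k})\le\frac12$. The mean is again at most $(1-\chi)f(\zeta_\sigma)$.

**Case (iii): otherwise.** The mean is at most $1=f(\zeta_\sigma)$.

Fix $\varphi\in[0,1)$, and visit the points $\sigma=k^{i+\varphi}\in[1,T]$, $i\in\mathbb Z$, in decreasing order. Call a point *thin* if $\sigma\ge\Delta^2$ and $\zeta_\sigma\le z$. Since $e^\chi(1-\chi)\le1$, the three cases show that
$$f(\zeta_\sigma)\exp\big(\chi\cdot\#\{\text{thin points visited before }\sigma\}\big)$$
is a supermartingale, with initial value at most 1.

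The last point lies in $[1,k)$ and is not thin. On $\mathcal E$ we have $S_s\ge-s/2$ for all $s$, so $f=1$ at that point. If $M_\varphi$ is the total number of thin points, it follows that $\mathbb E[\mathbf 1_{\mathcal E}e^{\chi M_\varphi}]\le1$.

Finally, $\int_0^1M_\varphi\,d\varphi=\Theta/\log k$. Averaging over $\varphi$ and applying Jensen's inequality proves the lemma with $\kappa_2=\kappa'/\log k$. ∎
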